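\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lh}{\underline{h}}
\newcommand{\df}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of a Data Mixing Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai and Zheng derived a scaling law for the per-domain loss of a linear model trained by one-pass SGD on a mixture of domains. Their proof replaces SGD by a diffusion and passes through eleven intermediate results. We give a self-contained proof from four short lemmas, whose main step is one application of dominated convergence. It applies both to SGD itself and to the diffusion. Their theorem assumes that a bias constant is ``much larger'' than a variance constant. We read this as a threshold that depends on the required accuracy, and under this reading we prove both of its conclusions with no further hypothesis. Some such reading is necessary: we show that at a fixed positive noise level the printed coefficient is not asymptotically exact. For arbitrary noise, the same proof gives the law with the same exponents and explicit upper and lower coefficients.
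\end{abstract}

\section{Introduction}

A model trained on several data sources has a separate test loss on each, and these losses depend on the proportions $h=(h_1,\dots,h_K)$ in which the sources are sampled. Formulas for this dependence were first obtained by curve fitting \citep{ye2025,shukor2025}. \citet{dai2026} derived one in a linear model whose domains share finitely many features and have disjoint power-law tails. For model size $N$ and data size $D$, their main theorem (Theorem~4.1, stated formally as Theorem~D.19) gives the loss on domain $\tau$ as
\begin{equation}\label{eq:law}
L_\tau=\sigma_\tau^2+(1\pm\epsilon)\Big[c_\tau (x_\tau^*)^{-b_\tau}+A\,(Dh_\tau)^{-a_\tau}\Big],
\end{equation}
where $x^*$ solves a capacity allocation problem.

Their proof changes time in a diffusion, splits the loss into approximation, bias and variance terms, and compares each of the resulting sums with an integral through its own error estimates. In this work, we replace these calculations by three observations (Table~\ref{tab:compare}).
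\begin{itemize}
\item \textbf{One Scale Matters.} Only features with eigenvalue of order $1/D$ contribute at leading order. After rescaling, dominated convergence yields the bias and variance constants together.
\item \textbf{Capacity by Counting.} Under the assumed relation between $N$ and $D$, the pigeonhole principle places the capacity cutoff below that scale. Its exact position is not needed.
\item \textbf{Symmetry Controls Feedback.} The loss during training feeds back into the gradient noise. A symmetry of the fourth moments shows that this feedback vanishes with the label noise.
\end{itemize}

\begin{table}[h]
\centering
\caption{The two proofs. Numbers D.$n$ refer to Appendix~D of \citet{dai2026}.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Step} & \textbf{Dai and Zheng} & \textbf{This paper}\\
\midrule
Dynamics & diffusion, inverted time change (D.7, D.8, D.14) & exact recursion \eqref{eq:matrix}\\
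Capacity & multiplier asymptotics, rounding (D.9--D.11) & Lemma~\ref{lem:capacity}\\
Bias and variance & separate sum--integral estimates (D.12, D.13, D.15) & Lemmas~\ref{lem:envelope}, \ref{lem:sum}\\
Feedback & bootstrap, a further such estimate (D.16, D.17) & Lemma~\ref{lem:feedback}\\
\bottomrule
\end{tabular}
\end{table}

The statement needs one qualification. It is made under an informal hypothesis, Assumption~D.18, that the variance part of $A$ is small compared with the bias part. Our results are as follows.
\begin{itemize}
\item \textbf{The Theorem.} When ``small'' is measured against $\epsilon$, the law \eqref{eq:law} holds uniformly in $h$, both with the printed coefficient $A(h)$ and with a constant $A$.
\item \textbf{A Necessary Qualification.} When a positive noise level is fixed and $\epsilon$ is arbitrary, the law with $A(h)$ is false. We disprove that literal version.
\item \textbf{Arbitrary Noise.} Without Assumption~D.18, the law holds with $A$ between two explicit values that do not depend on $h$.
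\end{itemize}

\section{Related Work}

\paragraph{Data Mixing Laws.}
The model and the law are due to \citet{dai2026}, who build on the Quantization Model of \citet{michaud2023} and on the regression models of \citet{lin2024} and \citet{li2025}. We know of no other proof of their theorem. \citet{wu2026} ask a different question about mixed-data regression, namely when an auxiliary domain improves the scaling rate.

\paragraph{SGD under Power-Law Spectra.}
Our tools come from two lines of single-domain work.
\begin{itemize}
\item \textbf{Leading Constants:} Gamma-function asymptotics of spectral sums appear for gradient descent in \citet{velikanov2021}, and for constant-step SGD in \citet{velikanov2023} and \citet{desa2026}. \citet{velikanov2023} also show that sampling noise can enter the leading constant. For decaying schedules, \citet{li2025,li2026} obtain rates up to constant factors. Closest to our Lemma~\ref{lem:sum}, \citet{colomban2026} find exact equivalents under linear cooldown, for a feature distribution that decouples the coordinates.
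\item \textbf{Second-Moment Recursions:} The recursion \eqref{eq:matrix} and the self-adjointness of its fourth-moment operator are standard \citep{defossez2015,mulayoff2024}. So is restarting a step-size recursion at an intermediate time \citep{bach2011}, as we do in Lemma~\ref{lem:envelope}. Lemma~\ref{lem:feedback} is an averaged form of the classical proof that eigenvectors of a symmetric operator are orthogonal.
\end{itemize}
No result of these papers is used as a step in our proofs.

\section{Preliminaries and Problem Description}\label{sec:setup}

\paragraph{Data Generation.}
The coordinates $j$ are $H$ head coordinates and the tail coordinates $(i,k)$, with $i\in[K]$ and $k>H$. Domain $i$ has a centered input law $\mathcal P_i$ with covariance $\A_i=\operatorname{diag}(\lambda_j^{(i)})$. Here $\lambda_j^{(i)}$ is positive on the head, equals $k^{-\alpha_i}$ at $j=(i,k)$, and is zero on the tails of other domains. Labels in domain $i$ are $y=\ip{\x}{\theta^*}+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma_i^2)$. Training samples are drawn independently, from domain $i$ with probability $h_i$. The mixture covariance therefore has eigenvalues $\lambda_j=\sum_i h_i\lambda_j^{(i)}$.

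\paragraph{Model Training.}
Let $S$ consist of $N$ coordinates with the largest $\lambda_j$. The iterates are supported on $S$, start from $\theta_0=0$, and for $j\in S$ and $0\le t<D$ obey
\[
\theta_{t+1,j}=\theta_{t,j}-\gamma_t\,\x_{t,j}\big(\ip{\x_t}{\theta_t}-y_t\big),
\qquad \gamma_t=\eta(t/D),\qquad \eta(s)=\eta_0(1+\cos\pi s).
\]
Put $\w_t=\theta_t-\theta^*$ and $R_i(t)=\E[\w_t^\top\A_i\w_t]$. The expected test loss on domain $i$ is $L_i=\sigma_i^2+R_i(D)$.

The following conditions are Assumptions~D.1--D.6 of \citet{dai2026}.

\begin{assumption}\label{ass:model}
There are positive constants $\lh,C_0,L,\varepsilon_0$ such that, for all $i\in[K]$:
\begin{enumerate}
\item[(a)] $h_i\ge\lh$;
\item[(b)] $\E_{\mathcal P_i}[\x\x^\top\mathbf M\x\x^\top]-\A_i\mathbf M\A_i\preceq C_0\tr(\A_i\mathbf M)\A_i$ for every positive semi-definite $\mathbf M$;
\item[(c)] $\E[\theta^*\theta^{*\top}]=\mathbf I$, and $\theta^*$ is independent of the inputs and the noise;
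\item[(d)] $1<\alpha_i<3$;
\item[(e)] the training loss $\sum_l h_l(\sigma_l^2+R_l(t))$ is at most $L$ for $0\le t\le D$;
\item[(f)] $N^{\alpha_i}\ge D^{1+\varepsilon_0}$.
\end{enumerate}
\end{assumption}

We fix the laws $\mathcal P_i$ and the numbers $\eta_0,\lh,C_0,L,\varepsilon_0$. An \emph{instance} is a choice of $N,D,h,\sigma_1,\dots,\sigma_K$ that satisfies Assumption~\ref{ass:model}.

\paragraph{Capacity Allocation.}
With $b_i=\alpha_i-1$ and $c_i=1/b_i$, let $x^*=x^*(h,N)$ solve
\begin{equation}\label{eq:alloc}
\min_x\ \sum_{i=1}^K h_ic_ix_i^{-b_i}
\qquad\text{subject to}\qquad \sum_{i=1}^K(x_i-H)\le N-H,\quad x_i\ge H\ \text{ for all } i .
\end{equation}

\section{The Scaling Law for Data Mixing}

\paragraph{The Coefficients.}
Let $a_i=1-1/\alpha_i$ and $G(s)=\int_s^1\eta$, so that $G(0)=\eta_0$. Define
\begin{equation}\label{eq:constants}
B_i=\frac{\Gamma(a_i)}{\alpha_i(2\eta_0)^{a_i}},\qquad
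\psi_i(s)=\frac{\Gamma(1+a_i)}{\alpha_i}\,\frac{\eta(s)^2}{(2G(s))^{1+a_i}},\qquad
V_i=\int_0^1\psi_i(s)\df s .
\end{equation}
Near $s=1$ we have $\psi_i(s)\asymp(1-s)^{3/\alpha_i-2}$, so $V_i$ is finite because $\alpha_i<3$. The substitution $v=G(s)/\eta_0$ identifies $V_i$ with the constant $C_{\alpha_i}I_\gamma\eta_0^{1/\alpha_i}$ of \citet{dai2026}. Their coefficient is thus
\[
A(h)=B_\tau+h_\tau\sigma_\tau^2V_\tau ,
\]
and their Assumption~D.18 asks that the first summand be much larger than the second for every mixture.

\paragraph{Loss Analysis.}
We prove their theorem together with a version for arbitrary noise.

\begin{theorem}[Informal]\label{thm:informal}
If every ratio $\sigma_i^2V_i/B_i$ is small in terms of $\epsilon$, then \eqref{eq:law} holds for large $D$, uniformly in $N$ and $h$, with $A=A(h)$ and with $A=B_\tau$. At any noise level it holds with some $A$ between $B_\tau+\sigma_\tau^2V_\tau$ and $B_\tau+(\sigma_\tau^2+O(\eta_0L))V_\tau$.
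\end{theorem}

The formal statement is Theorem~\ref{thm:formal}, and Appendix~\ref{app:main} contains its entire proof.

\paragraph{Why the Threshold Depends on the Accuracy.}
The next proposition, proved in Appendix~\ref{app:counter}, justifies our reading of Assumption~D.18. The proof of the theorem does not use it.

\begin{proposition}[Fixed Noise]\label{prop:counter}
Fix $h$ and the noise levels, with $\sigma_\tau>0$, and consider instances with $D\to\infty$.
\begin{enumerate}
\item[(i)] If $0<\epsilon<(1-h_\tau)\sigma_\tau^2V_\tau/A(h)$, then the upper bound in \eqref{eq:law} with $A=A(h)$ fails for all large $D$.
\item[(ii)] If $\mathcal P_\tau$ is Gaussian, then $\liminf\,(Dh_\tau)^{a_\tau}(L_\tau-\sigma_\tau^2)>B_\tau+\sigma_\tau^2V_\tau$. Hence for small $\epsilon$ that bound fails even if $K=1$, or if the factor $h_\tau$ is deleted from $A(h)$.
\end{enumerate}
Such instances exist: if $4(1+C_0)\eta_0\max_i\tr\A_i\le1$, then Assumption~\ref{ass:model}(e) holds with one $L$ for all $N,D,h$.
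\end{proposition}

The two parts correspond to two steps of the original argument. First, the label noise entering a tail coordinate is $h_\tau\sigma_\tau^2k^{-\alpha_\tau}=\sigma_\tau^2\lambda_j$, whereas Theorem~D.8 uses $h_\tau\sigma_\tau^2\lambda_j$. Second, Lemma~D.16 implies that the excess loss at any fixed fraction of the run tends to zero. The step size there does not shrink with $D$, and \eqref{eq:floor} shows that a noise floor remains.

\section{Conclusion and Future Work}

The data mixing law of Dai and Zheng follows from the second-moment recursion of SGD by a rescaling and a symmetry argument. Two questions lie outside the theorem.

\textbf{Capacity-Limited Training.} Under Assumption~\ref{ass:model}(f), the capacity term in \eqref{eq:law} is of lower order than the data term; see \eqref{eq:small}. To see capacity competition at leading order, one must work with smaller models.

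\textbf{Effective Thresholds.} The theorem asserts only that thresholds exist, and our proof does not compute them. Explicit values would be needed to apply it at a given scale.

\appendix

\section{Analysis of One-Pass SGD}\label{app:main}

Fix a domain $\tau$ and drop its subscript from $\alpha,a,B,\psi,V$. Limits are taken along an arbitrary sequence of instances with $D\to\infty$, and hence $N\to\infty$. We always take $D$ sufficiently large. The letter $C$ denotes positive constants that do not depend on the instance, the coordinate or the time. Put $\kappa=1+C_0$ and $Q=4\kappa L/\lh$.

\subsection{Test Loss}

Assumption~\ref{ass:model}(b) with $\mathbf M=vv^\top$ gives $\E_{\mathcal P_i}\ip{\x}{v}^4\le\kappa(v^\top\A_iv)^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:fourth}
\E_{\mathcal P_i}\big[\ip{\x}{v}^2\ip{\x}{v'}^2\big]\le\kappa\,(v^\top\A_iv)(v'^\top\A_iv').
\end{equation}
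For an arbitrary sequence $v$ with $v^\top\A_iv<\infty$, such as $\theta^*$, the pairing $\ip{\x}{v}$ is an $L^2$ limit, and \eqref{eq:fourth} extends by Fatou's lemma.

Let $\x$ be a fresh input from the mixture, and set
\[
M_{jk}(t)=\E[\w_{t,j}\w_{t,k}],\qquad
\Sigma_{jk}(t)=\E[\x_j\x_k\ip{\x}{\w_t}^2],\qquad
\nu_j=\sum_ih_i\sigma_i^2\lambda_j^{(i)} .
\]
On $S$ the update reads $\w_{t+1,j}=\w_{t,j}-\gamma_t\x_{t,j}(\ip{\x_t}{\w_t}-\xi_t)$. Multiplying two such equations and taking expectations gives, for $j,k\in S$,
\begin{equation}\label{eq:matrix}
M_{jk}(t+1)-M_{jk}(t)=-\gamma_t(\lambda_j+\lambda_k)M_{jk}(t)+\gamma_t^2\big(\Sigma_{jk}(t)+\mathbf 1_{j=k}\,\nu_j\big).
\end{equation}
Write $m_j=M_{jj}$, so that $R_i(t)=\sum_j\lambda_j^{(i)}m_j(t)$. We have $m_j(0)=1$ for all $j$, and $m_j\equiv1$ for $j\notin S$. For $j\in S$,
\begin{equation}\label{eq:scalar}
m_j(t+1)=(1-2\gamma_t\lambda_j)\,m_j(t)+\gamma_t^2\lambda_j\,q_j(t),\qquad q_j=(\Sigma_{jj}+\nu_j)/\lambda_j .
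\end{equation}
By \eqref{eq:fourth}, $0\le\Sigma_{jj}\le\kappa\sum_ih_i\lambda_j^{(i)}R_i$. Hence
\begin{equation}\label{eq:q}
0\le q_j\le\max_i(\sigma_i^2+\kappa R_i)\le Q,
\qquad\text{and}\qquad
\sigma_\tau^2\le q_j\le\sigma_\tau^2+\kappa R_\tau\quad\text{on the tail of }\tau .
\end{equation}

\subsection{The Capacity Term}

\begin{lemma}\label{lem:capacity}
Both $\sup_{j\notin S}\lambda_j$ and $h_\tau(x_\tau^*)^{-\alpha}$ are $o(1/D)$.
\end{lemma}

\begin{proof}
Let $n=H+(N-H)/K\ge N/K$ and $\alpha_{\min}=\min_i\alpha_i$. Assumption~\ref{ass:model}(f) gives $n^{-\alpha_{\min}}=o(1/D)$.

The set $S$ has at least $N-H$ tail coordinates, so it contains some $(i,k)$ with $k\ge n$. Every eigenvalue outside $S$ is then at most $h_ik^{-\alpha_i}\le n^{-\alpha_{\min}}$.

Likewise, the budget in \eqref{eq:alloc} is spent in full, so some $x_i^*\ge n>H$. Moving capacity from $i$ to $\tau$ cannot lower the objective. Therefore $h_\tau(x_\tau^*)^{-\alpha}\le h_i(x_i^*)^{-\alpha_i}\le n^{-\alpha_{\min}}$.
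\end{proof}

In particular, each fixed coordinate eventually belongs to $S$. Since $b_\tau=a\alpha$, we also obtain
\begin{equation}\label{eq:small}
(Dh_\tau)^a\,c_\tau(x_\tau^*)^{-b_\tau}=c_\tau\big(Dh_\tau(x_\tau^*)^{-\alpha}\big)^a\longrightarrow0 .
\end{equation}

\subsection{The Bias and Variance Terms}

We first find a dominating function. Since $\alpha<3$, we can fix $\beta$ with $a<\beta<2/3$.

\begin{lemma}\label{lem:envelope}
For $j\in S$ and $t\le D$,
\begin{equation}\label{eq:bounded}
m_j(t)\le\eta_0Q+\exp\Big(-2\lambda_j\sum_{r<t}\gamma_r\Big).
\end{equation}
For every coordinate $j$, we have $m_j(t)\le C$ and $m_j(D)\le C(D\lambda_j)^{-\beta}$.
\end{lemma}

\begin{proof}
Suppose that $j\in S$ and $2\gamma_{t_0}\lambda_j\le1$. The step sizes decrease, so for $t\ge t_0$, \eqref{eq:scalar} and \eqref{eq:q} give
\[
m_j(t+1)-\tfrac12Q\gamma_{t_0}\le(1-2\gamma_t\lambda_j)\big(m_j(t)-\tfrac12Q\gamma_{t_0}\big).
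\]
Iterating,
\begin{equation}\label{eq:restart}
m_j(t)\le\tfrac12Q\gamma_{t_0}+m_j(t_0)\exp\Big(-2\lambda_j\sum_{t_0\le r<t}\gamma_r\Big).
\end{equation}
If $4\eta_0\lambda_j\le1$, the choice $t_0=0$ gives \eqref{eq:bounded}. Otherwise Assumption~\ref{ass:model}(e) gives $m_j(t)\le L/\lambda_j\le4\eta_0L\le\eta_0Q$. This proves \eqref{eq:bounded}, and with it $m_j\le C$.

For the last claim we may assume $z=D\lambda_j\ge1$, so $j\in S$ by Lemma~\ref{lem:capacity}. Take $t_0=D-\lceil Dz^{-\beta/2}\rceil$. Since $\lambda_j\le C$, we have $1\le Dz^{-\beta/2}\le D$. From $\gamma_{D-r}=2\eta_0\sin^2(\pi r/2D)\asymp(r/D)^2$ we get
\[
\gamma_{t_0}\le Cz^{-\beta},\qquad
\lambda_j\gamma_{t_0}\le CD^{-\beta},\qquad
\lambda_j\sum_{t_0\le r<D}\gamma_r\ge z^{1-3\beta/2}/C .
\]
Thus \eqref{eq:restart} applies, and $m_j(D)\le Cz^{-\beta}+C\exp(-z^{1-3\beta/2}/C)\le Cz^{-\beta}$ because $\beta<2/3$.
\end{proof}

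\begin{lemma}\label{lem:sum}
Let $\bar q(t)\in[0,Q]$, possibly depending on the instance. Suppose that $q_j(t)\le\bar q(t)$ for all $t<D$ and all $j\in S$ in the tail of $\tau$. Then
\[
(Dh_\tau)^aR_\tau(D)\le B+\int_0^1\psi(s)\,\bar q(\lfloor sD\rfloor)\df s+o(1).
\]
If instead $q_j(t)\ge\bar q(t)$ for those $t$ and $j$, the reverse inequality holds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:envelope}, the head contributes $O(D^{a-\beta})=o(1)$ to the left side. Put $\ell=(Dh_\tau)^{1/\alpha}$ and $z_k=D\lambda_{(\tau,k)}=(k/\ell)^{-\alpha}$. The tail contributes
\[
\frac1\ell\sum_{k>H}z_k\,m_{(\tau,k)}(D)=\int_0^\infty F(u)\df u ,
\]
where $F(u)=z_km_{(\tau,k)}(D)$ if $k=\lceil u\ell\rceil>H$, and $F(u)=0$ otherwise. As $z_k\le u^{-\alpha}$, Lemma~\ref{lem:envelope} gives
\begin{equation}\label{eq:dominate}
0\le F(u)\le C\min\big(u^{-\alpha},u^{-\alpha(1-\beta)}\big).
\end{equation}
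This bound is integrable, since $\alpha(1-\beta)<1<\alpha$.

Fix $u>0$, and let $z=u^{-\alpha}$ and $j=(\tau,\lceil u\ell\rceil)$. Then $D\lambda_j\to z$, so eventually $j\in S$ by Lemma~\ref{lem:capacity}. Unrolling \eqref{eq:scalar},
\[
m_j(D)=\prod_{r<D}(1-2\gamma_r\lambda_j)+\lambda_j\sum_{t<D}\gamma_t^2\,q_j(t)\prod_{t<r<D}(1-2\gamma_r\lambda_j).
\]
We have $\log(1-2\gamma_r\lambda_j)=-2z\,\eta(r/D)/D+o(1/D)$ uniformly in $r$. The two products are therefore $e^{-2\eta_0z}+o(1)$ and $e^{-2zG(t/D)}+o(1)$, uniformly in $t$. Using $q_j\le\bar q\le Q$ and the uniform continuity of $\eta$ and $G$, we obtain
\[
F(u)\le\Phi(u)+o(1),\qquad
\Phi(u)=ze^{-2\eta_0z}+z^2\int_0^1\eta(s)^2e^{-2zG(s)}\,\bar q(\lfloor sD\rfloor)\df s .
\]
By \eqref{eq:dominate} and dominated convergence, $\int(F-\Phi)_+\to0$. Finally, $|\mathrm du|=\alpha^{-1}z^{a-2}\df z$, so Tonelli's theorem and the definition of $\Gamma$ give
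\[
\int_0^\infty\Phi(u)\df u=B+\int_0^1\psi(s)\,\bar q(\lfloor sD\rfloor)\df s .
\]
In the reversed case, $(\Phi-F)_+\to0$ pointwise. It is dominated by the function $\Phi$ for $\bar q\equiv Q$, whose integral is $B+QV<\infty$.
\end{proof}

Applying the lemma to the two bounds in \eqref{eq:q} gives
\begin{equation}\label{eq:sandwich}
B+\sigma_\tau^2V-o(1)\;\le\;(Dh_\tau)^a(L_\tau-\sigma_\tau^2)\;\le\;B+\sigma_\tau^2V+\kappa\Delta+o(1),
\end{equation}
where $\Delta=\int_0^1\psi(s)R_\tau(\lfloor sD\rfloor)\df s$ measures the feedback of the loss into the gradient noise.

\subsection{The Feedback Term}

We use the following \emph{change of weight}. Suppose that $0\le f_D\le C$ on $[0,1]$ or $[0,1]^2$, and that $\int\omega f_D\to0$ for one weight $\omega$ that is positive almost everywhere. Then $\int\omega'f_D\to0$ for every integrable $\omega'\ge0$. Indeed, $\int\omega'f_D\le n\int\omega f_D+C\int_{\{\omega'>n\omega\}}\omega'$, and the last integral tends to zero as $n\to\infty$.

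Write $f^{[p]}=D^{-1}\sum_{t<D}\gamma_t^pf(t)$. Fix coordinates $j,k$ and $p\in\{1,2\}$, multiply \eqref{eq:matrix} by $\gamma_t^{p-1}/D$, and sum over $t$. Since $|M_{jk}|\le\sqrt{m_jm_k}\le C$ and $\gamma_t$ is monotone, summation by parts shows that the left side is $O(1/D)$. Thus
\begin{equation}\label{eq:average}
(\lambda_j+\lambda_k)M_{jk}^{[p]}=\Sigma_{jk}^{[p+1]}+\mathbf 1_{j=k}\,\nu_j\int_0^1\eta^{p+1}+o(1).
\end{equation}

\begin{lemma}\label{lem:feedback}
If $\max_i\sigma_i\to0$ along the sequence of instances, then $\Delta\to0$.
\end{lemma}

\begin{proof}
Let $\w'$ be an independent copy of the trajectory $\w$, with its own teacher, and put
\[
g(t,t')=\E\big[\ip{\x}{\w_t}^2\ip{\x}{\w'_{t'}}^2\big],\qquad
g^{[r,p]}=\frac1{D^2}\sum_{t,t'<D}\gamma_t^r\gamma_{t'}^p\,g(t,t').
\]
The function $g$ is symmetric, and $0\le g\le C$ by \eqref{eq:fourth}.

Let $J$ be a finite set of coordinates, and let $e_J^2=\sum_i\sum_{j\notin J}\lambda_j^{(i)}$, which can be made arbitrarily small. Replacing $\w_t$ by its restriction to $J$ turns $g$ into $g_J(t,t')=\sum_{j,k\in J}M_{jk}(t)\Sigma_{jk}(t')$. The triangle inequality in $L^2$, together with \eqref{eq:fourth} and $m_j\le C$, gives $|\sqrt g-\sqrt{g_J}|\le Ce_J$. Hence $g=g_J+O(e_J)$. Since $\nu_j\to0$, \eqref{eq:average} now gives, for $r,p\in\{1,2\}$,
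\begin{equation}\label{eq:symmetric}
g^{[r,p+1]}=\sum_{j,k\in J}(\lambda_j+\lambda_k)M_{jk}^{[r]}M_{jk}^{[p]}+O(e_J)+o(1).
\end{equation}
The sum is symmetric in $r$ and $p$, and $J$ is arbitrary. Therefore $g^{[1,3]}-g^{[2,2]}\to0$. On the other hand, the symmetry of $g$ gives
\[
g^{[1,3]}-g^{[2,2]}=\frac1{2D^2}\sum_{t,t'<D}\gamma_t\gamma_{t'}(\gamma_t-\gamma_{t'})^2\,g(t,t').
\]
Up to $O(1/D)$, this is the integral of $g(\lfloor sD\rfloor,\lfloor s'D\rfloor)$ against $\frac12\eta(s)\eta(s')(\eta(s)-\eta(s'))^2$. That weight is positive almost everywhere, because $\eta$ is strictly decreasing. A change of weight gives $g^{[1,2]}\to0$.

Now take $r=p=1$ in \eqref{eq:symmetric}. All terms of the sum are nonnegative, so $m_j^{[1]}\to0$ for each fixed $j$. By dominated convergence, $R_\tau^{[1]}=\sum_j\lambda_j^{(\tau)}m_j^{[1]}\to0$. Changing the weight from $\eta$ to $\psi$ gives $\Delta\to0$.
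\end{proof}

\subsection{Proof of the Main Theorem}

We quantify Assumption~D.18 of \citet{dai2026}, which concerns an arbitrary domain and all mixtures, as follows.

\begin{assumption}[Tolerance $\delta$]\label{ass:range}
For every $i\in[K]$, $\sigma_i^2V_i\le\delta B_i$.
\end{assumption}

\begin{theorem}[Formal Statement of Theorem~\ref{thm:informal}]\label{thm:formal}
In the model of Section~\ref{sec:setup}, fix a domain $\tau$ and write
\[
\Lambda(A)=c_\tau\,x_\tau^*(h,N)^{-b_\tau}+A\,(Dh_\tau)^{-a_\tau}.
\]
For every $\epsilon>0$ there are $\delta>0$ and $D_0$ such that every instance with $D>D_0$ has the following properties.
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass:range} holds, then
\[
(1-\epsilon)\Lambda(A)+\sigma_\tau^2\;\le\;L_\tau\;\le\;(1+\epsilon)\Lambda(A)+\sigma_\tau^2
\]
for all $A\in[B_\tau,\,B_\tau+\sigma_\tau^2V_\tau]$. This includes $A=A(h)$ and the constant $A=B_\tau$.
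\item[(ii)] Whether or not Assumption~\ref{ass:range} holds, with $\rho=4(1+C_0)^2\eta_0L\tr(\A_\tau)/\lh$,
\[
(1-\epsilon)\Lambda\big(B_\tau+\sigma_\tau^2V_\tau\big)+\sigma_\tau^2\;\le\;L_\tau\;\le\;(1+\epsilon)\Lambda\big(B_\tau+(\sigma_\tau^2+\rho)V_\tau\big)+\sigma_\tau^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If no $\delta$ and $D_0$ work, there is a sequence of counterexamples with $D\to\infty$ and $\max_i\sigma_i\to0$. Along it, $(Dh_\tau)^a(L_\tau-\sigma_\tau^2)\to B$ by \eqref{eq:sandwich} and Lemma~\ref{lem:feedback}. Also $A\to B$, so $(Dh_\tau)^a\Lambda(A)\to B$ by \eqref{eq:small}. Since $B>0$, the ratio $(L_\tau-\sigma_\tau^2)/\Lambda(A)$ tends to $1$, a contradiction.

(ii) Take any sequence of instances with $D\to\infty$. For fixed $j$ and $s>0$, \eqref{eq:bounded} gives $\limsup m_j(\lfloor sD\rfloor)\le\eta_0Q$. Since $m_j\le C$, Fatou's lemma gives $\limsup\kappa\Delta\le\kappa\eta_0Q\tr(\A_\tau)V=\rho V$. By \eqref{eq:sandwich} and \eqref{eq:small}, both inequalities eventually hold along the sequence. As the sequence was arbitrary, a uniform $D_0$ exists.
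\end{proof}

No separate threshold on $N$ is needed, by Assumption~\ref{ass:model}(f). Part~(ii) also covers the case where the variance constant is small because the step size is small. Indeed, $V_\tau/B_\tau$ is proportional to $\eta_0$. The conclusion of (i) therefore holds at all admissible noise levels once $\eta_0$ is small in terms of $\epsilon$ and the other fixed quantities.

\subsection{The SDE Approximation}\label{app:sde}

\citet{dai2026} compute the loss for a diffusion. Its drift is $-\gamma_t$ times the mean gradient, and its diffusion matrix is $\gamma_t^2$ times the covariance of the gradient. The proof above covers this process as well.

It\^o's formula gives \eqref{eq:matrix} with a derivative on the left and with $\Sigma_{jk}$ replaced by
\[
\Sigma_{jk}-\lambda_j\lambda_kM_{jk}=\E\operatorname{Cov}_{\x}\big(\x_j\ip{\x}{\w_t},\,\x_k\ip{\x}{\w_t}\big).
\]
For $j=k$ this lies between $0$ and $\Sigma_{jj}$, so \eqref{eq:q} still holds. Sums over time become integrals, and the products become exponentials. In Lemma~\ref{lem:feedback}, take $g(t,t')=\E\operatorname{Var}_{\x}(\ip{\x}{\w_t}\ip{\x}{\w'_{t'}})$. This is symmetric and nonnegative, and it obeys the same bounds because centering is a contraction of $L^2$. The remaining steps are unchanged.

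\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We keep the notation of Appendix~\ref{app:main}.

(i) By \eqref{eq:small}, $(Dh_\tau)^a(1+\epsilon)\Lambda(A(h))\to(1+\epsilon)A(h)$. For the stated $\epsilon$ this limit is smaller than $B+\sigma_\tau^2V$, the lower bound in \eqref{eq:sandwich}.

(ii) For $j$ in the tail of $\tau$, the Gaussian fourth-moment formula gives $\Sigma_{jj}=\lambda_j(R_\tau+2\lambda_j^{(\tau)}m_j)$. Hence $q_j\ge\sigma_\tau^2+R_\tau$. This also holds for the diffusion of Appendix~\ref{app:sde}, since $\lambda_j\le\lambda_j^{(\tau)}$. Lemma~\ref{lem:sum} yields
\[
(Dh_\tau)^a(L_\tau-\sigma_\tau^2)\ge B+\sigma_\tau^2V+\Delta-o(1).
\]
Apply \eqref{eq:average} with $p=1$ and both coordinates equal to $j=(\tau,H+1)$. Here $\nu_j=\sigma_\tau^2\lambda_j$, $\Sigma_{jj}\ge0$ and $\int_0^1\eta^2=\frac32\eta_0^2$, so
\begin{equation}\label{eq:floor}
R_\tau^{[1]}\ge(H+1)^{-\alpha}m_j^{[1]}\ge\tfrac34(H+1)^{-\alpha}\sigma_\tau^2\eta_0^2-o(1).
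\end{equation}
If $\Delta\to0$ along a subsequence, changing the weight from $\psi$ to $\eta$ would give $R_\tau^{[1]}\to0$, contradicting \eqref{eq:floor}. Thus $\liminf\Delta>0$.

It remains to show that such instances exist. Let $T=\max_i\tr\A_i$, $\sigma=\max_i\sigma_i$ and $m_*=1+2\eta_0\sigma^2$, and suppose that $4\kappa\eta_0T\le1$. Then $2\gamma_t\lambda_j\le1$, so \eqref{eq:scalar} expresses $m_j(t+1)$ as a convex combination of $m_j(t)$ and $\gamma_tq_j(t)/2$. The bound $q_j\le\max_i(\sigma_i^2+\kappa R_i)$ does not use Assumption~\ref{ass:model}(e). If all $m_j(t)\le m_*$, it gives
\[
\gamma_tq_j(t)/2\le\eta_0(\sigma^2+\kappa Tm_*)\le m_* .
\]
By induction, $m_j(t)\le m_*$ for all $j$ and $t$. Assumption~\ref{ass:model}(e) therefore holds with $L=\sigma^2+Tm_*$. Gaussian inputs satisfy Assumption~\ref{ass:model}(b) with $C_0=2$. \qed

\end{document}
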